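# Closest assignment constraints for two clients and squared rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical closest assignment constraints of discrete location involve at most two clients each. We study the strongest constraints of this kind when the number $p$ of plants is fixed and distances have no ties. For $p=2$ they are given by packings of squares in the plane. Tilings suffice if the rankings of the two clients form a separable permutation, whereas for arbitrary rankings the facets can reproduce the vertices of the linear relaxation of any set partitioning problem. For every $p\ge2$, every tiling of a rectangle by squares defines a facet of the two-client convex hull of a suitable instance. For each fixed $p\ge 2$ there are also instances whose two-client hull requires exponentially large coefficients, and for which the classical constraints have Chvátal rank at least linear in the number of sites.

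*Keywords:* Discrete location; Integer programming; Closest assignment; Facets; Squared rectangles

## 1. Introduction

Let $A$ be a set of $n$ sites, of which $p\ge2$ must receive a plant, and let $d_{ij}$ be the distance from client $i$ to site $j$. Throughout the paper the distances from any one client are all different, and $a\prec_i b$ means $d_{ia}<d_{ib}$. We call $\prec_i$ the *ranking* of client $i$. With location variables $y_j$ and allocation variables $x_{ij}$, the usual formulations contain

$$\sum_{j\in A}x_{ij}=1\quad\forall i,\tag{1}$$

$$0\le x_{ij}\le y_j\le1\quad\forall i,j,\tag{2}$$

$$\sum_{j\in A}y_j=p.\tag{3}$$

When the objective function does not by itself send each client to its nearest plant, *closest assignment constraints* (CAC) are added. One set of CAC *dominates* another if it implies it in the presence of (1)–(3). Espejo et al. (2012) classified the known sets under dominance and found two maximal ones.

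Every inequality in that classification contains the allocation variables of at most two clients. Among all possible sets with this property there is a strongest one. Fix clients 1 and 2. For $S\subseteq A$, let $\chi(S)=(x_1,x_2,y)\in\{0,1\}^{3n}$ be the solution that opens $S$ and assigns both clients to their closest plants, and put

$$P_p=\operatorname{conv}\{\chi(S):|S|=p\}.$$

An inequality in these variables is valid for the location model exactly when it is valid for $P_p$. Linear optimization over $P_p$ is easy, since one can enumerate the plants of the two clients and choose the others greedily. One might therefore expect its facets to be mild variations of the known constraints.

The aim of this paper is to find out what these facets are. They turn out to be governed by a classical subject of geometry, the dissection of rectangles into squares.

Section 2 recalls earlier work. In Section 3 we describe $P_2$ by means of packings of squares. In Section 4 we show that, for every $p\ge2$, every squared rectangle gives a facet of $P_p$ for suitable rankings. Section 5 proves a converse for $p=2$ and separable rankings, and Section 6 shows that arbitrary rankings encode general set partitioning systems. In Section 7 we derive lower bounds on coefficients and Chvátal rank for every $p\ge2$. Section 8 contains the conclusions.

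## 2. Constraints for one and two clients in the literature

Wagner and Falkson (1975) used the inequalities $\sum_{a\succ_i j}x_{ia}+y_j\le1$. Cánovas et al. (2007) strengthened them with the variables of a second client $k$:

$$\sum_{a\succ_i j}x_{ia}+\sum_{a\preceq_i j,\ a\succ_k j}x_{ka}+y_j\le1.\tag{CGLM}$$

Further inequalities for models with a free number of plants were obtained by Vasil'ev et al. (2009) and Vasilyev et al. (2013).

Espejo et al. (2012) took advantage of (3). If $\theta_{ij}$ is the number of sites that precede $j$ in $\prec_i$ and $q_{ij}=\min\{p,\theta_{ij}\}$, their constraints are

$$\sum_{a\prec_i j}\max\{0,\theta_{ia}-\theta_{ij}+q_{ij}\}\,x_{ia}+q_{ij}\sum_{a\succeq_i j}x_{ia}+\sum_{a\prec_i j}y_a\le q_{ij}.\tag{EMR}$$

Each of the other sets in their survey is dominated by CGLM or by EMR. The coefficients of both sets are at most $p$.

Exact convex hulls have been obtained in the language of multilinear optimization. Since $\sum_{a\succ_i j}x_{ia}=\prod_{a\preceq_i j}(1-y_a)$, one client corresponds to a chain of nested monomials. The hull of one chain under a cardinality constraint was described by Fischer et al. (2018) and Chen et al. (2021). The latter show that each facet can be written with all its nonzero $y$-coefficients equal. Chen et al. (2023) treat two arbitrary monomials. Two chains form a $\beta$-acyclic hypergraph, so without (3) they are covered by the extended formulation of Del Pia and Khajavirad (2023). We know of no earlier study of the facets for two chains together with (3).

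We borrow two ideas from geometry. The first is the *sequence pair* of Jerrum (1985) and Murata et al. (1996), which records the relative positions of rectangles by two linear orders. The second is that the combinatorial structure of a squared rectangle determines it up to scale (Dehn, 1903; Brooks et al., 1940).

## 3. A set of constraints given by packings of squares

For sites $a\prec_1 b$, write $a\to b$ if $a\prec_2 b$, and $a\uparrow b$ if $b\prec_2 a$. Both relations are transitive, and any two sites are related in exactly one way.

A *configuration* assigns real numbers $(u_j,v_j,s_j)$ to each site $j$. We regard them as a square with left side $u_j$, right side $u_j+s_j$, bottom $v_j$ and top $v_j+s_j$. The *gap* between two sites is

$$g(a,b)=\begin{cases}u_b-u_a-s_a&\text{if }a\to b,\\ v_b-v_a-s_a&\text{if }a\uparrow b.\end{cases}$$

A *packing* is a configuration in which all $s_j$ and all gaps are nonnegative. Thus $a\to b$ is read as "$a$ is left of $b$" and $a\uparrow b$ as "$a$ is below $b$". A square with $s_j=0$ is a point.

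To each configuration we associate the inequality

$$\Phi:=\sum_{j}\big[u_jy_j-(u_j+v_j+s_j)x_{1j}-(u_j-v_j)x_{2j}\big]\ \ge0.\tag{4}$$

**Proposition 3.1.**

1. On the points satisfying (1), every affine function equals the function $\Phi$ of some configuration.
2. $\Phi(\chi(\{a,b\}))=g(a,b)$ for all $a\prec_1 b$.
3. On the points satisfying (1), translating a configuration by $(\tau,\tau')$ adds $\tau(\sum_jy_j-2)$ to $\Phi$.
4. Suppose that one square is replaced by another whose left side and bottom are no larger, and whose right side and top are no smaller. Then $\Phi$ does not increase at any point satisfying (2).

**Proof.** The map from $(u_j,v_j,s_j)$ to the three coefficients of site $j$ is invertible, and constants can be absorbed using (1). This gives part 1. Part 3 follows by substitution.

The term of site $j$ in (4) takes the following values.

| $(x_{1j},x_{2j},y_j)$ | $(0,0,1)$ | $(1,1,1)$ | $(0,1,1)$ | $(1,0,1)$ |
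|---|---|---|---|---|
| value | $u_j$ | $-(u_j+s_j)$ | $v_j$ | $-(v_j+s_j)$ |

If $a\to b$, both clients use $a$. If $a\uparrow b$, client 1 uses $a$ and client 2 uses $b$. This gives part 2. Part 4 holds because the four vectors in the table generate the cone $0\le x_{1j},x_{2j}\le y_j$. □

**Proposition 3.2.** *Let $p=2$. For any two rankings, $P_2$ is described by (1)–(3) and the inequalities (4) of all packings.*

**Proof.** By Proposition 3.1, the valid inequalities are exactly those given by configurations with nonnegative gaps. Take such a configuration and suppose that $s_j<0$.

Let $u^*$ be the largest of the right sides of $j$ and of the sites $a\to j$. Then $u_j+s_j\le u^*\le u_j$. By transitivity, $u^*\le u_b$ whenever $j\to b$. Define $v^*$ in the same way, using tops and $\uparrow$.

Replacing square $j$ by the point $(u^*,v^*)$ keeps all gaps nonnegative. By Proposition 3.1(4), the new inequality implies the old one. After at most $n$ replacements we reach a packing. □

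Hence, for $p=2$, the packing inequalities of all pairs of clients dominate every set of CAC with at most two clients per inequality. It remains to see which packings are needed.

## 4. Facets given by squared rectangles

**Construction 4.1.** Let $p\ge2$, and let $[0,W]\times[0,H]$ be tiled by $m$ squares of positive side. Take one site for each tile, with $(u_j,v_j,s_j)$ its lower left corner and side. Add four sites

$$L=(0,0,0),\quad R=(W,0,0),\quad B=(0,-W,W),\quad T=(0,H,W),$$

and let $N$ be the set of these $m+4$ sites. Add a set $Z$ of $p-2$ further sites. The rankings, with ties between tiles broken arbitrarily, are

- client 1: $L$, $B$, the tiles by increasing $u_j+v_j+s_j$, $T$, $R$, $Z$;
- client 2: $L$, $T$, the tiles by increasing $u_j-v_j$, $B$, $R$, $Z$.

**Proposition 4.1.** *For every $p\ge2$ and every squared rectangle, inequality (4), summed over $N$, defines a facet of $P_p$ for the rankings of Construction 4.1.*

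**Proof.** We first check that we have a packing of $N$. If a tile has centre $(X,Y)$, the clients rank it by $X+Y$ and $X-Y$. Let $(\Delta X,\Delta Y)$ be the vector from the centre of tile $a$ to that of tile $b$. Since their interiors are disjoint,

$$\max\{|\Delta X|,|\Delta Y|\}\ge(s_a+s_b)/2.$$

If $a\to b$ then $\Delta X\ge|\Delta Y|$, and if $a\uparrow b$ then $\Delta Y\ge|\Delta X|$. In both cases $g(a,b)\ge0$. The remaining relations are $L\to R$, $B\uparrow T$, $L\to j\to R$ for $j\in N\setminus\{L,R\}$, and $B\uparrow j\uparrow T$ for tiles $j$. Their gaps are clearly nonnegative.

A set $S$ of $p$ plants has at least two sites in $N$. Choose two such sites $a,b$ that include the plants of both clients. Then

$$\Phi(\chi(S))=g(a,b)+\sum_{j\in (S\cap N)\setminus\{a,b\}}u_j\ge0,\tag{5}$$

so the inequality is valid. It has slack $W>0$ at $S_0=\{L,R\}\cup Z$.

Let $\Psi$ be an affine function that vanishes at $\chi(S_0)$ and at every solution with $\Phi=0$. It suffices to prove that $\Psi=0$ on $P_p$. No client ever uses a site of $Z$, so on $P_p$ we can write

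$$\Psi=\Phi'+\sum_{\ell\in Z}\mu_\ell(1-y_\ell),$$

where $\Phi'$ comes from a configuration $(u',v',s')$ on $N$, with gaps $g'$. By (3) and Proposition 3.1(3), translating this configuration only changes the $\mu_\ell$. We may therefore assume $u'_L+s'_L=0$ and $v'_B+s'_B=0$.

Evaluating $\Psi$ at the sets $\{a,b\}\cup Z$ gives

$$g(a,b)=0\ \Longrightarrow\ g'(a,b)=0,\qquad\text{and}\qquad u'_R=g'(L,R)=0.\tag{6}$$

Consider $(u,v,s)+\varepsilon(u',v',s')$ for small $\varepsilon$ of either sign. By (6) its gaps are nonnegative, and its tiles have positive sides. These tiles therefore have disjoint interiors and lie in $[0,W]\times[0,H+\varepsilon v'_T]$. Comparing areas,

$$\sum_{j\text{ tile}}(s_j+\varepsilon s'_j)^2\le W(H+\varepsilon v'_T).$$

Add the inequalities for $\varepsilon$ and $-\varepsilon$, and use $\sum_{j\text{ tile}} s_j^2=WH$. It follows that $s'_j=0$ for every tile.

If a tile $b$ has $u_b=0$, then $g(L,b)=0$ and so $u'_b=0$. Otherwise its left side shares a segment of positive length with the right side of a tile $a$. The only relation compatible with this position is $a\to b$, and $g(a,b)=0$. Hence $u'_b=u'_a$, where $u_a<u_b$. By induction $u'_b=0$ for all tiles, and in the same way $v'_b=0$.

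The zero gaps of $B$ and $T$ with $L$ and $R$ give $u'_B=u'_T=s'_B=s'_T=0$. Thus $v'_B=0$, and a tile touching $T$ gives $v'_T=0$. On $P_p$ we have $x_{1L}=x_{2L}=y_L$ and $x_{1R}=x_{2R}=0$. So the terms of $L$ and $R$ in $\Phi'$ are $-(u'_L+s'_L)y_L=0$ and $u'_Ry_R=0$. Therefore $\Phi'=0$ on $P_p$.

Finally, for $\ell\in Z$, the set $\{L,B,T\}\cup Z\setminus\{\ell\}$ has $\Phi=0$ by (5). This gives $\mu_\ell=0$. □

**Example 4.1.** Take $p=2$ and a single unit tile $c$. The rankings are $L,B,c,T,R$ and $L,T,c,B,R$. Omitting $x_{1R}=x_{2R}=0$, the facet is

$$x_{1c}+2x_{1T}+x_{2B}-x_{2T}\le y_R.$$

With coordinates in the order $L,B,c,T,R$, the point

$$y=\tfrac17(2,3,4,3,2),\quad x_1=\tfrac17(2,2,2,1,0),\quad x_2=\tfrac17(2,1,2,2,0)$$

satisfies (1)–(3), CGLM and EMR for both clients. It violates the facet, since $3/7>2/7$.

**Example 4.2.** The $33\times32$ rectangle of Moroń (1925) is tiled by nine different squares. For $p=2$ it gives a facet on 13 sites. The coefficients of its tiles are shown in Table 1.

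**Table 1.** Coefficients of the tiles in $-\Phi\le0$.

| side | 18 | 14 | 15 | 4 | 7 | 10 | 1 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $x_{1j}$ | 18 | 32 | 33 | 36 | 40 | 46 | 47 | 48 | 56 |
| $x_{2j}$ | 0 | −18 | 18 | −4 | 3 | −8 | 2 | 10 | 1 |
| $y_j$ | 0 | 0 | −18 | −14 | −18 | −14 | −24 | −25 | −24 |

## 5. The case of separable rankings

The rankings are *separable* on $A$ if $|A|=1$, or if $A$ splits into nonempty parts $A'$ and $A''$, on each of which they are separable, in one of two ways:

- horizontally, with $a\to b$ for all $a\in A'$, $b\in A''$;
- vertically, with $a\uparrow b$ for all $a\in A'$, $b\in A''$.

These are the separable permutations of Bose et al. (1998). Their connection with slicing floorplans is well known (Ackerman et al., 2006). Fix one such recursive decomposition.

A *floorplan* divides a rectangle $[0,W]\times[0,H]$, with $W,H\ge0$, into one closed rectangular room per site. For one site, the room is the whole rectangle. For a horizontal split, a floorplan of $A''$ is placed to the right of a floorplan of $A'$ of the same height. For a vertical split, it is placed on top of one of the same width. The widths $w_j\ge0$ and heights $h_j\ge0$ of the rooms are subject only to homogeneous linear equations, and they determine the corners of the rooms linearly.

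We define *basic* floorplans, up to scale, by recursion.

- For one site they are the rooms $1\times1$, $1\times0$ and $0\times1$.
- For a horizontal split, either both parts have basic floorplans of the same positive height, or one part has a basic floorplan of height zero and the other is reduced to a point.
- For a vertical split, the same rule applies with widths.

There are finitely many basic floorplans, and in each of them all rooms of positive area are squares. A *basic packing* places in each room of a basic floorplan a square of side $\min\{w_j,h_j\}$, at the lower left or at the upper right corner.

**Proposition 5.1.** *Let $p=2$ and let the rankings be separable. Then $P_2$ is described by (1)–(3) and the inequalities of the basic packings. In particular, each facet is given by a bound in (2) or by a tiling of a rectangle by squares, where squares of side zero and rectangles reduced to a segment are allowed.*

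**Proof.** Squares placed inside the rooms of a floorplan form a packing, so these inequalities are valid. By Proposition 3.2, it suffices to show that they imply the inequality of any packing.

Translations do not change that inequality when $p=2$, so let the bounding box of the packing be $[0,W]\times[0,H]$. At a horizontal split, every right side in $A'$ is at most every left side in $A''$, so a vertical line separates the two parts. Vertical splits are analogous. Cutting recursively, we obtain a floorplan with each square inside its room.

Enlarge each square within its room to side $\min\{w_j,h_j\}$. By Proposition 3.1(4), this strengthens the inequality. An enlarged square can slide in at most one direction, so it is a convex combination of its lower left and upper right positions. We may therefore assume that every square is in one of these two positions.

Fix these choices of corner. For each $j$, also fix one of the cones $\{w\ge h\ge0\}$ and $\{h\ge w\ge0\}$ that contains $(w_j,h_j)$. The floorplans whose rooms lie in the chosen cones form a pointed polyhedral cone $K$, on which the packing depends linearly. It remains to prove that the extreme rays of $K$ are basic.

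This is clear for one site. For a horizontal split, with cones $K'$ and $K''$ for the two parts,

$$K=\{(f',f'')\in K'\times K'':H(f')=H(f'')\},$$

where $H$ denotes height. An extreme ray of positive height corresponds to a vertex of the section $H=1$. This section is the product of the sections of $K'$ and $K''$, so both components of the ray are extreme. An extreme ray of height zero is extreme in the product of the faces $H=0$ of $K'$ and $K''$. So one component is extreme and the other is zero. In both cases the ray is basic by induction. Vertical splits are symmetric. □

## 6. The case of arbitrary rankings

Without separability, a facet may correspond to a packing with holes, held rigid by squares of side zero. The next result shows how general such packings can be.

**Proposition 6.1.** *Let $M$ be an $r\times k$ binary matrix with $\nu$ ones and no zero row or column, and suppose that $D=\{z\ge0:Mz=\mathbf 1\}$ is nonempty. There are rankings on $O(k\nu)$ sites and a face $G$ of $P_2$ such that the facets containing $G$ are in bijection with the vertices of $D$. The facet of a vertex $z$ is given by a packing whose set of sides is $\{0,1,z_1,\dots,z_k\}$.*

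**Proof.** Number the ones of $M$ row by row. Let the $t$-th one be in column $\kappa(t)$, and let those of row $e$ be numbered $t_{e-1}+1,\dots,t_e$, where $t_0=0$. The sites are the following sets $[\alpha,\alpha']\times[\beta,\beta']$:

- the *nodes* $(\alpha,\beta)$ for integers $0\le\alpha\le\nu$ and $0\le\beta\le k$, and the nodes $(t_e,k+1)$ for $0\le e\le r$;
- the *small boxes* $[t-1,t]\times[\kappa(t)-1,\kappa(t)]$ for $1\le t\le\nu$;
- the *large boxes* $[t_{e-1},t_e]\times[k,k+1]$ for $1\le e\le r$.

Client 1 ranks by increasing $\beta$. For equal $\beta$, it takes first the nodes from right to left and then the boxes from left to right. Client 2 ranks by increasing $\alpha$. For equal $\alpha$, it takes first the nodes from bottom to top and then the boxes from top to bottom. We claim that

$$a\uparrow b\ \Rightarrow\ \beta'(a)\le\beta(b),\qquad a\to b\ \Rightarrow\ \alpha'(a)\le\alpha(b).\tag{7}$$

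If $a\prec_1b$, then $\beta'(a)\le\beta(b)$ unless both sites are boxes with the same $\beta$, in which case $a\to b$. This proves the first implication.

The second implication is clear when $a$ is a node. If $a$ is a box and $a\to b$, then $\alpha(b)>\alpha(a)$, because a lower box would precede $a$ in $\prec_1$. This settles small boxes. If $a$ is large, then $b$ is a large box or a top node, so $\alpha(b)$ is one of the $t_e$. The claim follows.

Let $C$ be the cone of vectors $(z,z_{k+1})\ge0$ with $Mz=z_{k+1}\mathbf 1$. As $M$ has no zero column, $C$ is the cone over $D$. For a vector of $C$, put

$$X_\alpha=\sum_{t\le\alpha}z_{\kappa(t)},\qquad Y_\beta=\sum_{c\le\beta}z_c.$$

The sets $[X_\alpha,X_{\alpha'}]\times[Y_\beta,Y_{\beta'}]$ are squares, and by (7) they form a packing. Its function $\Phi_z$ depends linearly on the vector. Moreover, $z_\beta$ is the gap of the pair $(\nu,\beta-1)\uparrow(0,\beta)$, so different vectors give different functions on $P_2$.

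Let $G$ be the face of $P_2$ on which all the $\Phi_z$ vanish. It contains $\chi(\{a,b\})$ whenever equality holds in (7). We show that any configuration with nonnegative gaps whose function vanishes on $G$ agrees on $P_2$ with some $\Phi_z$.

Each of the four extreme nodes $(0,0)$, $(\nu,0)$, $(0,k+1)$, $(\nu,k+1)$ is first or last in a ranking. Only one vertical side and one horizontal side of its square occur in gaps. Replace the square by the point where these two sides meet; no gap changes.

Two nodes with the same $\alpha$ satisfy lower $\to$ upper, with zero gap. Two nodes with the same $\beta$ satisfy right $\uparrow$ left, with zero gap. Every non-extreme node lies between two others on such a line, and the three zero gaps force its side to be zero. Hence all nodes are represented by points of the form $(X_\alpha,Y_\beta)$, for some numbers $X_\alpha$ and $Y_\beta$.

Every box has zero gap with each of its four corner nodes, through the relations

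$$\text{lower left}\to\text{box}\to\text{upper right},\qquad\text{lower right}\uparrow\text{box}\uparrow\text{upper left}.$$

Its sides are therefore $X_\alpha,X_{\alpha'},Y_\beta,Y_{\beta'}$. The numbers $z_\beta=Y_\beta-Y_{\beta-1}$ are gaps, so they are nonnegative. Since each box has equal width and height, $X_t-X_{t-1}=z_{\kappa(t)}$ and $Mz=z_{k+1}\mathbf 1$. Up to translation, we have the packing of this vector.

Thus $C$ is linearly isomorphic to the cone of nonnegative affine functions on $P_2$ that vanish on $G$. The extreme rays of the latter cone are the facets containing $G$. □

**Example 6.1.** Let $M$ be the $2\times2$ identity matrix, so that $z=(1,1)$. By the proof, a packing that defines this facet is unique up to translation and scale, apart from the four extreme squares, which lie outside the grid. The cell $[X_0,X_1]\times[Y_1,Y_2]$ is left uncovered. So this facet is not given by any tiling.

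If $M$ is the incidence matrix of a bipartite graph, the vertices of $D$ are its perfect matchings. By Valiant (1979), counting the facets of $P_2$ that contain a given face is therefore #P-hard.

## 7. Size of the coefficients and Chvátal rank

We return to arbitrary $p\ge2$. Let $f_0=0$, $f_1=f_2=1,\dots$ be the Fibonacci numbers and $\varphi=(1+\sqrt5)/2$. We say that the rankings *contain* $\mathcal F_m$ if there are sites $L,B,1,\dots,m$ and a set $Z$ of $p-2$ further sites that are ranked as follows:

- client 1: $L,\ B,\ 1,2,\dots,m,\ Z$;
- client 2: $L$, the odd sites in decreasing order, the even sites in increasing order, $B,\ Z$.

This can happen with $n=m+p$.

The Chvátal closure of a rational polytope $Q$ consists of the points satisfying $\sigma\ge0$ for every affine function $\sigma$ with integer coefficients and constant term such that $\sigma>-1$ on $Q$ (Chvátal, 1973). Let $Q^{(t)}$ be the $t$-th iterate. The *Chvátal rank* is the first $t$ for which $Q^{(t)}$ is the integer hull. Our proof follows the strategy of Rothvoß and Sanità (2017): a point just outside a facet can only be cut off by inequalities with large coefficients.

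**Proposition 7.1.** *Let $p\ge2$ and let the rankings contain $\mathcal F_m$. Let $Q$ be defined by (1)–(3) and any inequalities valid for $P_p$ whose coefficients and right-hand sides are integers of absolute value at most $\Delta\ge1$. Let $k_0$ be the least index with $f_{k_0}\ge2(p+3)\Delta$. Then*

$$Q^{(t)}\ne P_p\qquad\text{whenever }k_0+9t\le m-2.$$

**Proof.** Write $[a,b]=\chi(\{a,b\}\cup Z)$. Put $o_j=L$ for even $j$ and $o_j=B$ for odd $j$, and define

$$\xi_j=[o_j,j],\quad\pi_j=[j,j+1],\quad\pi'_j=[o_{j+1},j],\quad\pi''_j=[j,j+2].$$

For $1\le j\le m-2$,

$$\xi_{j+2}+\pi_j+\pi'_j=\xi_{j+1}+\xi_j+\pi''_j.\tag{8}$$

Indeed, both sides open the same plants with the same multiplicities. On both sides client 1 uses $L,B,j$. Client 2 uses $L,j,j+1$ if $j$ is even, and $L,j,j+2$ if $j$ is odd.

Let $\gamma=5/4$. For $1\le k\le m-2$, define

$$\omega_k=3\sum_{i=1}^k\gamma^{k-i}f_i,\qquad
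\rho_k=\frac{1}{\omega_k-1}\Big(\sum_{i=1}^k\gamma^{k-i}f_i\,(\pi+\pi'+\pi'')_{m-1-i}-\xi_m\Big).$$

The point $\rho_k$ is an affine combination of solutions. Since $f_i\le\varphi^{i-1}$, we have $3\le\omega_k\le3\varphi^k/(\varphi-\gamma)<9\varphi^k$.

We first show that $\rho_k\notin P_p$. Represent $L$ and $B$ by the origin. Give site $j$ the square $(f_{j-1},0,f_j)$ if $j$ is even, and $(0,f_{j-1},f_j)$ if $j$ is odd. This is the Fibonacci tiling, in which squares are attached alternately on the right and on top. It is a packing of $\{L,B,1,\dots,m\}$, because for $i<j$ we have $i\to j$ when $j$ is even and $i\uparrow j$ when $j$ is odd.

Hence $\Phi\ge0$ on the face of $P_p$ where $Z$ is open and all sites outside $\mathcal F_m$ are closed. The point $\rho_k$ satisfies the equations of this face. The function $\Phi$ vanishes at all $\pi_j,\pi'_j,\pi''_j$, while $\Phi(\xi_m)=f_{m-1}$. So $\Phi(\rho_k)<0$ and $\rho_k\notin P_p$.

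Now let $\sigma$ be any affine function with integer data that is nonnegative on $P_p$. Put

$$\lambda_j=\sigma(\xi_j),\qquad\eta_j=\sigma(\pi_j)+\sigma(\pi'_j)+\sigma(\pi''_j),\qquad E_k=\sum_{i=1}^k\gamma^{k-i}f_i\,\eta_{m-1-i}.$$

Then $\sigma(\rho_k)=(E_k-\lambda_m)/(\omega_k-1)$. By (8), $|\lambda_{j+2}-\lambda_{j+1}-\lambda_j|\le\eta_j$. Applying this $k$ times gives

$$\big|\lambda_m-(f_{k+1}\lambda_{m-k}+f_k\lambda_{m-k-1})\big|\le\sum_{i=1}^kf_i\,\eta_{m-1-i}\le E_k.$$

If $\lambda_m>E_k$, the expression in parentheses is positive and smaller than $2\lambda_m$. The $\lambda_j$ are nonnegative integers, so it is at least $f_k$. Therefore

$$\sigma(\rho_k)<0\ \Longrightarrow\ \lambda_m>f_k/2.\tag{9}$$

The vector $\xi_m$ has $p+2$ ones, so each constraint of $Q$ has slack at most $(p+3)\Delta$ there. By (9), $\rho_{k_0}\in Q$.

Finally, suppose that $\rho_k\in Q^{(t)}$ and $k+9\le m-2$. Let $\sigma$ have integer data and satisfy $\sigma>-1$ on $Q^{(t)}$. It is then nonnegative on $P_p$. If $\sigma(\rho_{k+9})<0$, then

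$$\lambda_m>f_{k+9}/2\ge\varphi^{k+7}/2,\qquad E_k\le\gamma^{-9}E_{k+9}<\lambda_m/7.$$

Consequently

$$\sigma(\rho_k)<-\frac67\cdot\frac{\varphi^{k+7}/2}{9\varphi^k}=-\frac{\varphi^7}{21}<-1,$$

a contradiction. Thus $\rho_{k+9}\in Q^{(t+1)}$, and the result follows by induction. □

Taking $t=0$, every description of $P_p$ with integer data contains a number larger than $f_{m-2}/(2p+6)$ in absolute value. On the other hand, the vertices of $P_p$ have $p+2$ ones, so Cramer's rule and Hadamard's inequality give a description with data at most $(p+2)^{3n/2}$. For fixed $p$, the worst-case size of the coefficients is therefore $2^{\Theta(n)}$. Taking $\Delta=p$, the sets CGLM and EMR together can have Chvátal rank $n/9-O(p)$ or more.

Large coefficients also occur in typical planar instances.

**Corollary 7.1.** *Fix $p\ge2$ and two distinct clients in the Euclidean plane, and draw $n$ sites independently and uniformly from the unit square. With probability tending to one, every description of $P_p$ with integer data contains a number of absolute value $2^{\Omega(\sqrt{n/\log n})}$.*

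**Proof.** The map sending a point to its two distances is a local diffeomorphism off the line through the clients. Hence the pair of distances has density bounded below on some square. Divide this square into $\ell\times\ell$ cells, each of probability at least $c/\ell^2$ for a constant $c>0$.

Any prescribed pair of rankings on $\ell$ sites is obtained by taking one site from each of $\ell$ suitable cells. The probability that one of these cells is empty is at most $\ell e^{-cn/\ell^2}$, which tends to zero for $\ell=\lfloor\sqrt{cn/\log n}\rfloor$. Apply Proposition 7.1 with $m=\ell-p$. □

For $p\ge3$, inequalities involving more clients do not avoid the difficulty in the worst case.

**Corollary 7.2.** *Let $p\ge3$ and $m\ge3$. There is a metric without ties on $n=m+p+2$ points, each of them a client and a site, with the following property. The conclusion of Proposition 7.1 holds for the convex hull in the variables of all $n$ clients, and for inequalities involving any number of clients, with $p+3$ replaced by $p+n+1$.*

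**Proof.** Take the sites of $\mathcal F_m$ and two more points, which act as clients 1 and 2. Fix $\ell\in Z$. Choose different distances in $[1,2]$ so that these two clients have the prescribed rankings and the pairs $\{\ell,j\}$, $j\in\{L,B,1,\dots,m\}$, are the shortest ones. The triangle inequality holds automatically.

In the solutions $[a,b]$, the clients in $Z$ are assigned to themselves. Every client $j\in\{L,B,1,\dots,m\}$ has $x_{jj}=y_j$ and $x_{j\ell}=1-y_j$. Hence (8) holds in all the variables. A solution now has $p+n$ ones, and the rest of the proof is unchanged. □

## 8. Conclusions

We have related the strongest closest assignment constraints for two clients to packings of squares. Table 2 collects the results, all of which assume that there are no ties.

**Table 2.** Summary of results.

| Plants | Rankings | Result | Proposition |
|---|---|---|---|
| $p=2$ | arbitrary | packings, with (1)–(3), describe $P_2$ | 3.2 |
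| $p\ge2$ | built from a squared rectangle | the tiling gives a facet of $P_p$ | 4.1 |
| $p=2$ | separable | basic packings, with (1)–(3), describe $P_2$ | 5.1 |
| $p=2$ | built from a binary matrix | facets through a face match the vertices of $\{z\ge0:Mz=\mathbf 1\}$ | 6.1 |
| fixed $p\ge2$ | containing $\mathcal F_m$ | coefficients $2^{\Omega(m)}$ are needed; CGLM and EMR have rank $\Omega(m)$ | 7.1 |

The dominance order of Espejo et al. (2012) thus cannot be completed by any further family with small coefficients, even for two clients and two plants.

We have not obtained a complete description of $P_p$ for $p\ge3$. Nor do we claim that the facets of $P_p$ remain facets when the variables of the other clients are included. For $p=2$, a violated packing inequality can be found by a linear program with $3n$ variables and $O(n^2)$ constraints. The computational value of such cuts remains to be tested.
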